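\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ext}{Ext}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Deterministic Low-rank Approximation of a Dense Matrix\\
at Almost Linear Cost: Frobenius Error Factor $\sqrt{r+1}$\\
for Rank $r$ up to the Cube Root of the Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item
The standard deterministic algorithms for rank-$r$ approximation of an
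$m\times n$ matrix use order of $mnr$ flops. Fixed sparse multipliers are much
cheaper and work for the average input, but each of them fails for some inputs.
\item
We give a deterministic algorithm that works for every real matrix $M$, scaled
so that $\|M\|_F\le1$. For $2\le f\le r+1$ and $0<\tau\le1/2$, it outputs a
matrix of rank at most $r$ whose squared Frobenius error is at most $f$ times
the optimum, plus $\tau^2$. It uses
$r^{o(1)}(mnr/f+(m+n)r^3)\log(1/\tau)$ flops in exact arithmetic, with the
customary flop count for the SVD.
\item
Hence, for $r^3\le\min\{m,n\}$, the expected Frobenius error bound of Gaussian
sampling with constant oversampling is attained, up to $\tau$, with no
randomness and in $mn\,r^{o(1)}\log(1/\tau)$ flops.
\item
The algorithm applies two fixed multipliers built from abridged Hadamard
matrices and then reads a part of the product. For $fr^2\le\min\{m,n\}$, the
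number of entries read is optimal among deterministic algorithms up to a factor
$r^{o(1)}\log(1/\tau)$. We also apply the algorithm to the computation of
generators for the Fast Multipole Method.
\end{itemize}
\end{abstract}

%==============================================================================
\section{Introduction}\label{sintr}

\subsection{The problem and our result in brief}

Pivoted QR factorization \cite{GE96} and Frequent Directions
\cite{L13}, \cite{GLPW16} compute a rank-$r$ approximation of a dense
$m\times n$ matrix deterministically, in order of $mnr$ flops. Random structured
multipliers decrease the leading term to $mn\log r$ or $mn$
\cite{HMT11}, \cite{CW13}. This saving of a factor of nearly $r$ is one of the
main arguments for randomization in matrix computations.

Pan, Zhao, and Svadlenka \cite{PZS15} proposed to keep the saving and to drop
the randomness. They introduced very cheap fixed multipliers, notably the
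abridged Hadamard matrices, and showed that any well-conditioned multiplier of
full rank is likely to work when the input is random. Their analysis gives no
guarantee for a particular input.

We prove such a guarantee for all inputs. If $r^3\le\min\{m,n\}$, then the
saving can be achieved deterministically, up to a factor $r^{o(1)}$ and a
logarithm of the tolerance. The Frobenius error bound is that of Gaussian
sampling with constant oversampling, which is the regime recommended in
\cite{HMT11} and \cite{PZS15}.

\subsection{Some definitions and conventions}\label{sdef}

\begin{itemize}
\item
All matrices are real. $\|M\|$ and $\|M\|_F$ are the spectral and Frobenius
norms, and $\langle X,Y\rangle=\trace(X^TY)$. We write $X\preceq Y$ if $Y-X$ is
positive semidefinite.
\item
$M_r$ is a truncation of the SVD of $M$ to $r$ leading terms, and
$\Delta=\|M-M_r\|_F$ is the optimal error.
\item
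An {\em abridged Hadamard matrix} is a Kronecker product of a Walsh--Hadamard
matrix and an identity matrix \cite{PZS15}.
\item
Arithmetic is exact. A {\em flop} is an arithmetic operation, a square root, a
comparison, or an operation with indices. As is customary, we charge
$O(ab\min\{a,b\})$ flops for the SVD of an $a\times b$ matrix. We do not use
fast matrix multiplication.
\item
$\psi$ denotes a quantity bounded by $C\exp((\log\log(r+16))^C)$ for an
absolute constant $C$, which can change from one occurrence to another. Thus
$\psi\le r^{o(1)}$, and this bound does not depend on $m$ and $n$.
\end{itemize}

\subsection{Sampling with a single multiplier: the benchmark and the obstacle}

The basic algorithm of \cite{HMT11} and \cite{PZS15} multiplies $M$ by an
$n\times(r+p)$ matrix $\Omega$, computes an orthonormal basis $Q$ for the range
of $M\Omega$, and outputs $QQ^TM$. For a Gaussian matrix $\Omega$ and
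$r,p\ge2$, it uses order of $mn(r+p)$ flops, and by \cite[Theorem 10.5]{HMT11},
\begin{equation}\label{egauss}
\mathbb E\,\|M-QQ^TM\|_F\le\Big(1+\frac r{p-1}\Big)^{1/2}\Delta .
\end{equation}
No fixed matrix $\Omega$ with fewer than $n$ columns supports such a bound for
all inputs, because $M\Omega=0$ for some matrix $M$ of rank 1.

\subsection{The choice of multipliers: expansion instead of compression}

Our multipliers slightly increase the size of the input and lose no
information. Their purpose is to prevent any vector from concentrating on a
small set of coordinates. The next theorem is a block version of a construction
of Indyk \cite{I07}. We prove it in the form that we need.

\begin{theorem}\label{tmult}
Let $N\ge4$ be a power of $2$ and let $0<\delta\le1/2$. There is a power of $2$,
$$w=w(N,\delta)\le\exp\big(O(\log^5(\delta^{-1}\log_2N))\big),$$
nondecreasing in $N$, such that for every $m\ge N$ an $m'\times m$ matrix $T$
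with the following properties exists.

(i) $T^TT=I_m$, $N$ divides $m'$, and $m'\le wm$.

(ii) Cut a vector $Tx$ into $N$ consecutive blocks of equal length. For every
$x$, any set of at most $N/w$ blocks has total squared norm at most
$\delta\|x\|^2$.

(iii) Up to a scalar, $T$ is a product of abridged Hadamard matrices,
permutation matrices, diagonal sign matrices, and maps that copy coordinates or
insert zeros. One can generate these factors deterministically, and can apply
$T$ or $T^T$ to a vector, in $O(wm)$ flops.
\end{theorem}

\subsection{Our main theorem and its implications}

\begin{theorem}\label{tmain}
Let $M$ be any $m\times n$ matrix with $\|M\|_F\le1$. Let
$1\le r\le\min\{m,n\}$, $2\le f\le r+1$, and $0<\tau\le1/2$. Deterministic
Algorithm \ref{amain} outputs, in factored form, a matrix $\tilde M$ of rank at
most $r$ such that
\begin{equation}\label{emain}
\|M-\tilde M\|_F^2\le f\,\|M-M_r\|_F^2+\tau^2 .
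\end{equation}

(i) It uses at most $\psi\cdot(mnr/f+(m+n)r^3)\log(1/\tau)$ flops.

(ii) It uses $M$ only to form a single product $FMB$, where $F$ and $B$ depend
only on $m$, $n$, $r$, and $f$. It then reads at most
$\psi\cdot(mn/f+(m+n)r^2)\log(1/\tau)$ entries of that product.
\end{theorem}

Substitute $f=1+r/(p-1)$ and obtain a deterministic counterpart of
(\ref{egauss}).

\begin{corollary}\label{cgauss}
If $2\le p\le r+1$ and $r^3\le\min\{m,n\}$, then, for $M$ and $\tau$ as above,
$\psi\,mnp\log(1/\tau)$ flops suffice to compute deterministically a matrix
$\tilde M$ of rank at most $r$ such that
$$\|M-\tilde M\|_F\le\Big(1+\frac r{p-1}\Big)^{1/2}\Delta+\tau .$$
\end{corollary}

So the cost is proportional to the oversampling parameter $p$ rather than to
$r+p$. For $p=2$ the error factor is $\sqrt{r+1}$ and the cost is
$mn\,r^{o(1)}\log(1/\tau)$. In that case we also have
$\|M-\tilde M\|\le\sqrt{(r+1)(n-r)}\,\sigma_{r+1}(M)+\tau$. Apart from $\tau$,
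this has the order of the error bound for strong rank-revealing QR
factorization \cite{GE96}.

For $fr^2\le\min\{m,n\}$, the next theorem shows that part (ii) of
Theorem \ref{tmain} is optimal up to the factor $\psi\log(1/\tau)$, whatever
multipliers are used.

\begin{theorem}\label{tlow}
Let a deterministic algorithm access $M$ only through at most $d$ linear
functionals, which it may choose adaptively. If it satisfies (\ref{emain}) for
some $r\ge1$ and all $M$ with $\|M\|_F\le1$, then
$d\ge(1-\tau^2)\,mn/(f+1)$.
\end{theorem}

\begin{remark}
Theorem \ref{tlow} counts functionals; we do not claim that our flop count is
optimal for every $f$. Randomized algorithms can reach the error factor
$1+\epsilon$ with the leading cost term $O(mn)$ \cite{CW13}. Our algorithm does
not compute its own error norm; see \cite{C26} on the cost of verifying a matrix
product deterministically. The constants hidden in $\psi$ are large, so our
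results are asymptotic, and we report no numerical tests.
\end{remark}

\subsection{An outline of the algorithm}

We scan the columns of $FMB$ and maintain a basis $U$ with at most $\psi r$
vectors. Comparing a column with $U$ costs about $r$ flops per entry. To save a
factor $K$, we compare only a fraction $1/K$ of the entries of each column. A
column that does not fit raises an alarm and can be used to extend $U$. Three
difficulties arise when nothing is random.

First, a sample can miss the low-rank part of its column. We give different
samples to different columns, so that this happens for few columns. The
multiplier $B$ makes any small set of columns dispensable.

Second, the tail $M-M_r$ can sit exactly on the sampled positions and raise
false alarms. If every alarm led to reading a whole column, we would have to
raise the threshold so much that the squared error would grow by a factor
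$K^2$. Instead we answer an alarm by doubling the sample and testing again.
A false alarm at sampling density $q$ requires a squared norm of the tail
proportional to $q$, and it causes work proportional to $q$. This balance yields
the factor $K$.

Third, a few rows can dominate the samples. Every row pays for its sampled
entries out of a fixed credit and is retired when the credit runs out. The
multiplier $F$ makes the retired rows dispensable.

One scan halves the bound on the distance to $M_r$, as long as that bound is
large relative to the tail. We then repeat the scan for the residual.

\subsection{Related work and our novelties}

Krishnamurthy and Singh \cite{KS13} test the columns one at a time on a sample
of entries and read those that do not fit. Their samples are random, and their
input is assumed to be incoherent. Deterministic matrix completion from
expanders \cite{HSS14}, \cite{BJ14} also restricts the input. Bhattacharjee et
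al.\ \cite{BDM24} give fast deterministic algorithms with additive error for
matrices with bounded entries. Forbes and Shpilka \cite{FS12} recover a matrix
of exact rank $r$ from explicit measurements, with no guarantee for perturbed
input. Apers et al.\ \cite{AEMM26} study families of maps that are mostly
well-conditioned on every subspace. We know of no published deterministic
algorithm that has leading cost $mn\,r^{o(1)}$ throughout the range
$r^3\le\min\{m,n\}$ and a Frobenius error factor independent of $m$ and $n$.

We borrow several tools. The multipliers follow \cite{I07}; see also
\cite{GLR10}. The rule for extending $U$, and the inner product argument of
Lemma \ref{lpool}, adapt the online principal component analysis of
\cite{BGKL15}, combined with Frequent Directions. The credits follow the
pricing method for vertex cover \cite{BE81}. Lemma \ref{lsample} uses the
dyadic argument of Rademacher and Menshov. Theorem \ref{tlow} transfers to
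matrices an argument of \cite{CDD09}.

Our contribution is Theorem \ref{tmain}. Its new ingredients are the sequence of
tests of growing density and a worst-case analysis that remains valid although
the basis and the retired rows depend on the samples.

\subsection{Organization of the paper}

\begin{itemize}
\item Section \ref{salg} specifies the algorithms.
\item Section \ref{sgen} constructs the multipliers, proving
Theorem \ref{tmult}, and analyzes the samples.
\item Section \ref{sprf} proves Theorems \ref{tmain} and \ref{tlow}.
\item Section \ref{sconc} gives an extension to hierarchical matrices and lists
open problems.
\item The Appendix states the known results that we use.
\end{itemize}

%==============================================================================
\section{Preventing failure for every input: the algorithms}\label{salg}

\subsection{Parameters, blocks, and samples}\label{spar}

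Define successively
\begin{gather*}
N_0=(r+1)^4,\quad \Lambda=1+\log_2N_0,\quad \theta=2^{-7},\quad
w_1=w(N_0,\theta),\quad h=4w_1,\\
\epsilon=\frac{\theta}{3\Lambda},\quad \alpha=\frac{\epsilon}{15h},\quad
w_2=w(N_0,\alpha^2),\quad \zeta=\frac{\theta}{8h},\quad
\nu=\frac{\zeta\alpha^2}2,\quad \beta=\frac{\nu}{16h\Lambda w_2}.
\end{gather*}
Except for $N_0$, these numbers and their reciprocals are at most $\psi$. Let
$k$ and $g$ be the least powers of 2 such that
\begin{equation}\label{ekg}
k\ge\frac{256\,rh^2}{\theta^2},\qquad g\ge\frac{4\Lambda^2k}{\beta\zeta\alpha^4}.
\end{equation}
Then $k,g\le\psi r$. Write $\lambda=2hg$ and
$$K_0=\min\Big\{\frac{\nu f}{52},~\frac{\min\{m,n\}}{kg}\Big\}.$$

We are in the {\em easy case} if $K_0<h$ or $kg>(r+1)^3$. Otherwise let $K=2^L$
be the largest power of 2 not exceeding $K_0$, and let $N=Kkg$. Then
\begin{equation}\label{eKN}
h\le K\le r+1,\qquad K^2\le N\le\min\{m,n,N_0\},\qquad L+1\le\Lambda .
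\end{equation}

\medskip
{\bf Multipliers.} Let $F$ be the $m'\times m$ matrix of Theorem \ref{tmult} for
$N$ and $\delta=\alpha^2$. Let $B^T$ be the $n'\times n$ matrix of that theorem
for $N$ and $\delta=\theta$.

\medskip
{\bf Blocks.} We cut the $m'$ rows and the $n'$ columns into $N$ equal groups
each. For an $m'\times n'$ matrix $R$, the symbol $R_c$ denotes its $c$th block
column, $R_{i,c}$ a block of it, and $R_{S,c}$ its part in a set $S$ of block
rows. For a basis matrix $U$ with $m'$ rows, $U_i$ and $U_S$ denote its block
rows.

\medskip
{\bf Samples.} Let $q=2^{-\ell}$, $0\le\ell\le L$. Let $\mathbb F$ be the field
with $qN$ elements. Fix a surjective $\mathbb F_2$-linear map
$\pi:\mathbb F\to\mathbb F_2^{\ell}$, which exists because $K^2\le N$. Index both
the block rows and the block columns by $\mathbb F_2^\ell\times\mathbb F$. The
{\em sample of density} $q$ of the block column $c=(v,a)$ is
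\begin{equation}\label{esample}
I_{q,c}=\{(u,x):~u+\pi(ax)=v\}.
\end{equation}
It consists of $qN$ block rows.

\medskip
{\bf Levels.} For $t=0,\dots,L$, write
$$q_t=2^t/K,\qquad h_t=h+3t\epsilon\in[h,2h],\qquad
\theta_t=2\theta-3t\epsilon\in[\theta,2\theta].$$

\subsection{Testing a block column}

Every block row has a nonnegative {\em credit} and is either {\em live} or
{\em retired}. Retirement is permanent within a call of Algorithm \ref{asweep}.

\begin{algorithm}\label{atest} The test of block column $c$ at level $t$.
\begin{description}
\item[{\sc Input:}] Access to the entries of $R$, a matrix $U$ with orthonormal
columns, and the current credits and live block rows.
\item[{\sc Initialization:}] Write $q=q_t$. Give the test the credit $qh_t$.
\item[{\sc Computations:}] ~
\begin{enumerate}
\item For each live $i\in I_{q,c}$ in turn, take the minimum of
$\|R_{i,c}\|_F^2$, the credit of $i$, and the credit of the test. Subtract it
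from both credits; we say that $i$ {\em pays} this amount. Retire $i$ if its
credit is now 0. If the credit of the test is now 0, stop and output LARGE.
\item Let $S$ be the set of block rows of $I_{q,c}$ that are still live. Compute
$$z=q^{-1}U_S^TR_{S,c},\qquad d=q^{-1}\|R_{S,c}\|_F^2-\|z\|_F^2 .$$
Output FIT if $d\le\theta_t$. Otherwise output NEW.
\end{enumerate}
\end{description}
\end{algorithm}

If the output is not LARGE, then every $i\in S$ has paid $\|R_{i,c}\|_F^2$ in
full, and so
\begin{equation}\label{enotlarge}
\|R_{S,c}\|_F^2<qh_t .
\end{equation}

\subsection{A sweep through the block columns}

\begin{algorithm}\label{asweep} A sweep.
\begin{description}
\item[{\sc Input:}] Access to the entries of an $m'\times n'$ matrix $R$.
\item[{\sc Initialization:}] Let $U$ and $C$ be empty matrices with $m'$ rows,
and let the {\em batch} be empty. Make every block row live, with the credit
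$16h\Lambda w_2/K$.
\item[{\sc Computations:}] Perform Stages 1--4 for each block column $c$ in
turn.
\begin{enumerate}
\item Test $c$ at the levels $t=0,1,\dots,L$, stopping at the first output other
than NEW. If $2N/2^t$ tests have already been made at level $t$ and one more is
required, stop the sweep and output FAILURE.
\item If the test at level 0 has output FIT with $\|z\|_F^2\le4h$, write
$\widehat Y_c=Uz$. Otherwise write $\widehat Y_c=0$.
\item If all $L+1$ tests have output NEW, then {\em absorb} $c$: let $P_c$ be
$R_c$ with the retired block rows replaced by zeros, and append
$Z_c=(I-UU^T)P_c$ to the batch.
\item If the batch holds $g$ block columns, do the following.
\begin{enumerate}
\item Append the batch to $C$ and empty the batch. Replace the resulting matrix
by its compression to at most $k$ columns from Lemma \ref{lfd}(i), again
denoted $C$.
\item Remove from the SVD of $C$ all terms with $\sigma^2\ge\lambda$, and append
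their left singular vectors to $U$.
\item Retire every block row $i$ with $\|U_i\|_F^2>4w_2k/N$.
\item If this was the $k$th batch, stop the sweep and output FAILURE.
\end{enumerate}
\end{enumerate}
\item[{\sc Output:}] The matrix $\widehat Y$, stored as the product of the final
matrix $U$ and a matrix of coefficients.
\end{description}
\end{algorithm}

\subsection{Recursive refinement}

\begin{algorithm}\label{amain} Deterministic low-rank approximation.
\begin{description}
\item[{\sc Input:}] $M$, $r$, $f$, and $\tau$ as in Theorem \ref{tmain}.
\item[{\sc Initialization:}] In the easy case, let $F$ and $B$ be identity
matrices, output the approximation of Lemma \ref{lfd}(ii), and stop. Otherwise
compute $FMB$, and write $X_0=0$ and $J=\lceil\log_2(2/\tau)\rceil$.
\item[{\sc Computations:}] For $j=0,\dots,J-1$:
\begin{enumerate}
\item Apply Algorithm \ref{asweep} to $R=2^j\sqrt N\,(FMB-FX_jB)$. Compute an
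entry of $R$ only when it is requested, by using the factors of $FX_jB$.
\item If the sweep outputs FAILURE, write $X_{j+1}=X_j$. Otherwise compute
$$X'=\big(X_j+2^{-j}N^{-1/2}F^T\widehat YB^T\big)_r .$$
Write $X_{j+1}=X'$ if $\|X'-X_j\|_F\le2^{1-j}$, and $X_{j+1}=X_j$ if not.
\end{enumerate}
\item[{\sc Output:}] $\tilde M=X_J$.
\end{description}
\end{algorithm}

The algorithm does not know $\Delta$. The check at Stage 2 limits the harm done
by the sweeps that run after the attainable accuracy has been reached.

%==============================================================================
\section{Generation of Multipliers and Samples}\label{sgen}

The notation of Sections \ref{shad} and \ref{srec} is local to them. We call a
matrix $T$ with $T^TT=I$ a {\em $(t,\rho)$-spreader} if, for every $x$, every
subvector of $Tx$ with at most $t$ coordinates has norm at most $\rho\|x\|$.

\subsection{A primitive spreader from Hadamard and sign matrices}\label{shad}

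\begin{lemma}\label{lphi}
Let $s\le a$ be powers of $2$. There is an $sa\times a$ matrix $\Phi$ that is a
$(\sqrt a,\sqrt{3/s})$-spreader and consists of $s$ scaled Walsh--Hadamard
matrices with permuted rows and signed columns.
\end{lemma}

\begin{proof}
Index the coordinates by the field with $a$ elements. The matrix
$H=a^{-1/2}((-1)^{\Tr(uv)})_{v,u}$ is an orthogonal Walsh--Hadamard matrix up to
a permutation. Let $D_e=\diag((-1)^{\Tr(eu^3)})_u$. Form $\Phi$ by stacking the
matrices $s^{-1/2}HD_e$ for $s$ distinct elements $e$.

Each row of $\Phi$ has squared norm $1/s$. Distinct rows with the same $e$ are
orthogonal. By Lemma \ref{lweil}, any other two rows have inner product at most
$2/(s\sqrt a)$ in absolute value. By Gershgorin's theorem, the Gram matrix of at
most $\sqrt a$ rows has norm at most $3/s$.
\end{proof}

\subsection{Recursive combination: proof of Theorem \ref{tmult}}\label{srec}

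Let $J=\lceil\log_2\log_2N\rceil$. Let $\gamma$ be the largest power of $1/2$
such that $(2J+1)\gamma\le\sqrt\delta$, and let $s=4/\gamma^2$. We begin with
the stack of $s$ copies of $s^{-1/2}I_N$, which is a $(1,\gamma)$-spreader, and
improve it $J$ times.

\medskip
{\bf One step.} Let $T$ be a $(t,\rho)$-spreader with $2^b$ rows, where
$t\le2^b$ is a power of 2. Take the function $\Ext$ of Lemma \ref{lext} with $t$
possible values and error $\gamma^2$. By adding unused seed bits, assume that
$2^d\ge s^2$. Write $a=2^{b+d}/t$. Apply the following isometry to a vector
$y\in\mathbb R^{2^b}$.
\begin{enumerate}
\item Replace $y_i$ by $2^d$ copies of $2^{-d/2}y_i$, indexed by the pairs
$(i,\sigma)$, $\sigma\in\{0,1\}^d$.
\item Group the copies into $t$ classes according to the value of
$\Ext(i,\sigma)$. Cut each class into pieces of length $a$, padding the last
piece with zeros. There are at most $2t$ pieces; add zero pieces to have exactly
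$2t$.
\item Apply the matrix $\Phi$ of Lemma \ref{lphi} to each piece.
\end{enumerate}
Let $t'$ be the largest power of 2 not exceeding $\gamma^2t\sqrt a$. We claim
that the composition of $T$ with this isometry is a $(t',\rho+2\gamma)$-spreader.

Let $\|x\|=1$ and write $Tx=y+y'$, where $y'$ holds the $t$ coordinates of the
largest absolute value. Then $\|y'\|\le\rho$, $\|y\|\le1$, and $y_i^2\le1/t$ for
all $i$. So the numbers $y_i^2$ are dominated by a probability distribution
whose values are at most $1/t$. By Lemma \ref{lext}, any set of at most
$\gamma^2t$ classes receives from $y$ a squared norm of at most $2\gamma^2$.

Now fix at most $t'$ output coordinates. At most $\gamma^2t$ pieces own more than
$\sqrt a$ of them. In the image of $y$, these pieces contribute a squared norm of
at most $2\gamma^2$. The other pieces contribute at most $3/s\le\gamma^2$ to the
fixed coordinates, by Lemma \ref{lphi}. The claim follows from the triangle
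inequality.

\medskip
{\bf All steps.} Let $\mu=2^b/t$. A step multiplies the number of rows by
$2^{d+1}s$ and replaces $\mu$ by $2tas/t'\le s^22^{d/2}\sqrt\mu$. One value
$d=O(\log^4(\gamma^{-1}\log_2N))$ serves all $J$ steps, because with this value
$b$ remains polynomial in $\gamma^{-1}\log_2N$. Initially $\mu=sN$, and so finally
$$\mu\le s^42^d\,(sN)^{2^{-J}}\le2s^52^d .$$
We obtain an $N'\times N$ matrix $T_0$ that is an
$(N'/\mu,\sqrt\delta)$-spreader, with $N'/N=s(2^{d+1}s)^J$. Generating its
factors and applying it or its transpose take $N'(\log N')^{O(1)}$ flops. Choose
a power of 2, $w$, that bounds $\mu$, $2N'/N$, and this cost divided by $N$. It
can be taken nondecreasing in $N$ and within the bound of the theorem.

Finally let $u=\lceil m/N\rceil\le2m/N$. Define $T$ by padding a vector with
zeros to length $Nu$ and applying $T_0\otimes I_u$. Any $N/w$ of the $N$ output
blocks involve at most $N'/\mu$ rows of $T_0$. Apply the spreading property to
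each of the $u$ interleaved subvectors and sum the squares. This proves (ii).
Parts (i) and (iii) hold by construction, because a block diagonal Hadamard
matrix is a permuted abridged Hadamard matrix. \qed

\subsection{The samples are accurate for all initial segments}

\begin{lemma}\label{lsample}
Assign a positive semidefinite matrix $G_i$ to every block row $i$, all of the
same size, and order the block rows arbitrarily. For $\xi>0$, the inequality
\begin{equation}\label{eacc}
\Big\|q^{-1}\sum_{i\in A\cap I_{q,c}}G_i-\sum_{i\in A}G_i\Big\|_F\le\xi
\end{equation}
holds simultaneously for all initial segments $A$ of that order, except for at
most $\Lambda^2Nq^{-1}\xi^{-2}\sum_i\|G_i\|_F^2$ indices $c$.
\end{lemma}

\begin{proof}
Average over $c=(v,a)$ in (\ref{esample}). A block row belongs to a fraction $q$
of the samples. Two distinct block rows $(u,x)$ and $(u',x')$ belong to no common
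sample if $x=x'$, and to a fraction $q^2$ of the samples otherwise.

For a set $D$ of block rows, let $\Gamma_c(D)$ be the matrix inside the norm in
(\ref{eacc}) with $D$ in place of $A$. Since $\langle G_i,G_{i'}\rangle\ge0$, the
terms with $i\ne i'$ in the average of $\|\Gamma_c(D)\|_F^2$ are nonpositive. So
this average is at most $q^{-1}\sum_{i\in D}\|G_i\|_F^2$.

Every initial segment is a disjoint union of at most $\Lambda$ dyadic intervals
of the order, and every index lies in at most $\Lambda$ such intervals. Hence
$$\max_A\|\Gamma_c(A)\|_F^2\le\Lambda\sum_{D\ \rm dyadic}\|\Gamma_c(D)\|_F^2,$$
and the average of the right-hand side is at most
$\Lambda^2q^{-1}\sum_i\|G_i\|_F^2$. Apply Markov's inequality.
\end{proof}

The lemma is a counting statement about all matrices $G_i$ and all orders. We
may therefore choose both after seeing a complete run of the algorithm.

%==============================================================================
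\section{Proof of Theorems \ref{tmain} and \ref{tlow}}\label{sprf}

Until Section \ref{scost} we exclude the easy case. Our main step is the
following theorem, proved in Sections \ref{sinv}--\ref{sdone}.

\begin{theorem}\label{tsweep}
Let $R=Y+E$, where $Y=FXB$ for a matrix $X$ of rank at most $2r$, and
$$\|Y\|_F^2\le N,\qquad \|E\|_F^2\le\nu N/K .$$
Then Algorithm \ref{asweep} does not output FAILURE, and
$\|Y-\widehat Y\|_F\le\sqrt N/4$.
\end{theorem}

The proof uses the multipliers only through two consequences of
Theorem \ref{tmult}:
\begin{align}
\|Y_{D,c}\|_F&\le\alpha\|Y_c\|_F
&&\text{for all $c$ and all sets $D$ of at most $N/w_2$ block rows,}
\label{erows}\\
\sum_{c\in D}\|Y_c\|_F^2&\le\theta N
&&\text{for all sets $D$ of at most $N/w_1$ block columns.}\label{ecols}
\end{align}

\subsection{Invariants of a sweep}\label{sinv}

\begin{lemma}\label{linv}
The following statements hold for an arbitrary input $R$.

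(i) The columns of $U$ are orthonormal, and there are at most $k$ of them.

(ii) After a batch has been processed, the matrix $Z$ made up of all blocks
$Z_c$ absorbed so far satisfies $\|Z\|^2\le3\lambda$.

(iii) At most $N/(2w_2)$ block rows are retired.
\end{lemma}

\begin{proof}
We first show by induction on the batches that $U$ has orthonormal columns,
$U^TC=0$, and $\|C\|^2\le\lambda$. At level $L$ we have $q=1$, so
(\ref{enotlarge}) gives $\|Z_c\|_F^2\le\|P_c\|_F^2<2h$. Thus a batch has squared
Frobenius norm at most $\lambda$. It is orthogonal to $U$, which does not change
while the batch is collected.

Let $C^+$ be the matrix before the compression at Stage 4(a), and $C^-$ the
matrix after it. Then $\|C^+\|^2\le2\lambda$ and $U^TC^+=0$. Both properties pass
to $C^-$, because the difference $\Xi=C^+C^{+T}-C^-C^{-T}$ is positive
semidefinite. Stage 4(b) now restores the three inductive statements.

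Let $u_j$ be the columns of $U$ and $\sigma_j$ the singular values removed with
them, so that $\lambda\le\sigma_j^2\le2\lambda$. Summation over the batches gives
$$ZZ^T=\Big(CC^T+\sum_j\sigma_j^2u_ju_j^T\Big)+\sum_{\rm batches}\Xi .$$
There are at most $k$ batches, so the trace of this matrix is at most $k\lambda$.
This proves (i). The terms in parentheses have orthogonal ranges, and their sum
has norm at most $2\lambda$. By Lemma \ref{lfd}(i), the last sum has norm at most
$k^{-1}\trace(ZZ^T)\le\lambda$. This proves (ii).

The total amount paid in all tests is at most
$\sum_{t=0}^L(2N/2^t)\,2hq_t\le4h\Lambda N/K$. So at most $N/(4w_2)$ block rows
exhaust their credit. The norms $\|U_i\|_F$ never decrease and
$\|U\|_F^2\le k$, so Stage 4(c) retires at most $N/(4w_2)$ block rows. This
proves (iii).
\end{proof}

From here to the end of Section \ref{sdone} we make the assumptions of
Theorem \ref{tsweep}.

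\subsection{Few block columns are absorbed}

\begin{lemma}\label{lpool}
Fewer than $kg=N/K$ block columns are absorbed. In particular, Stage 4(d) never
outputs FAILURE.
\end{lemma}

\begin{proof}
Suppose that $s=kg$ block columns have been absorbed. Collect their blocks
$P_c$, $Z_c$, and $Y_c$ into matrices $P$, $Z$, and $Y'$. In the test of an
absorbed block column at level $L$ we have $d=\|Z_c\|_F^2$. Hence
$$\|Z\|_F^2>\theta s,\qquad \|P\|_F^2\le2hs .$$
By Lemma \ref{linv}(iii) and (\ref{erows}),
$$\|P-Y'\|_F\le\alpha\|Y'\|_F+\|E\|_F\le\alpha\|Y'\|_F+\alpha\sqrt s .$$
It follows that $\|Y'\|_F\le2\sqrt{hs}$, and then that
$\|P-Y'\|_F\le3\alpha\sqrt{hs}\le\frac12\sqrt{\theta s}$.

Since $\rank(Y')\le2r$, Lemma \ref{linv}(ii) and (\ref{ekg}) imply that
$$\langle Z,Y'\rangle\le\|Z\|\sqrt{2r}\,\|Y'\|_F
\le\sqrt{6hs/k}\cdot\sqrt{2r}\cdot2\sqrt{hs}
=2hs\sqrt{12r/k}\le\tfrac12\theta s .$$
Each $Z_c$ is an orthogonal projection of $P_c$. Therefore
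$$\|Z\|_F^2=\langle Z,P\rangle
\le\tfrac12\theta s+\tfrac12\sqrt{\theta s}\,\|Z\|_F<\|Z\|_F^2,$$
which is a contradiction.
\end{proof}

\subsection{Few tests are unreliable}

Consider the whole run of the sweep, whether or not it ends in FAILURE. The
following objects are used only in the analysis.

Let $Q$ be an orthonormal basis for the range of $Y$. It has at most $2r\le k$
columns. Call a block row $i$ {\em heavy} if $\|Q_i\|_F^2>k/(\beta N)$. There are
at most $\beta N\le N/(4w_2)$ heavy block rows, and their total initial credit is
at most $\nu N/K$. Let $Q^\circ$ and $Y^\circ$ be $Q$ and $Y$ with the heavy
block rows replaced by zeros.

For each $i$, let $\bar U_i$ be the value of $U_i$ in the last test of the run at
whose start $i$ was live, padded with zeros to $k$ columns. Columns are only ever
appended to $U$. So in every test at whose start $i$ is live, $U_i$ consists of
leading columns of $\bar U_i$. Write
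$$W_i=(\bar U_i~|~Q_i^\circ),\qquad G_i=W_i^TW_i .$$
By Stage 4(c), $\|W_i\|_F^2\le4w_2k/N+k/(\beta N)\le2k/(\beta N)$. Also
$\sum_i\|W_i\|_F^2\le2k$. Hence
\begin{equation}\label{eG}
\sum_i\|G_i\|_F^2\le\sum_i\|W_i\|_F^4\le\frac{4k^2}{\beta N}.
\end{equation}
List first the block rows that are never retired, and then the others in the
reverse order of their retirement. At every moment the live block rows form an
initial segment of this order.

\begin{definition}
The {\em noise} of a test of block column $c$ is $\|E_c\|_F^2$ plus the amount
paid in this test by heavy block rows. A test of density $q$ is {\em reliable} if
its noise is at most $\alpha^2q$ and if (\ref{eacc}) holds with $\xi=\alpha^2$
for the above matrices $G_i$ and all initial segments.
\end{definition}

\begin{lemma}\label{lcount}
At most $2\zeta N/2^t$ tests at level $t$ are unreliable.
\end{lemma}

\begin{proof}
A block column is tested at most once at each level. So the total noise at level
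$t$ is at most $2\nu N/K=\zeta\alpha^2N/K$, and at most $\zeta N/2^t$ tests have
noise above $\alpha^2q_t$. By Lemma \ref{lsample}, (\ref{eG}), and (\ref{ekg}),
the number of block columns that violate the second condition is at most
$$\frac{4\Lambda^2k^2K}{\beta\alpha^42^t}\le\frac{\zeta Kkg}{2^t}
=\frac{\zeta N}{2^t}.$$
\end{proof}

\subsection{Reliable tests are accurate and consistent}

\begin{lemma}\label{lacc}
Consider a reliable test of $c$ at level $t$. Write $y=\|Y_c\|_F$ and
$e=\|(I-UU^T)Y_c\|_F^2$.

(i) If it outputs LARGE, then $y^2\ge h_t-\epsilon$.

(ii) Otherwise $y^2\le h_t+\epsilon$, $|d-e|\le\epsilon$,
$\|z-U^TY_c\|_F\le\epsilon$, and $\|z\|_F^2\le4h$.
\end{lemma}

\begin{proof}
Let $A$ be the set of live block rows either at the start or at the end of the
test, and let $S=A\cap I_{q,c}$. Write $Y_c=Qx$, so that $\|x\|_F=y$ and
$Y_c^\circ=Q^\circ x$. The blocks of the matrix in (\ref{eacc}) give
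\begin{align}
\big|\,q^{-1}\|Y^\circ_{S,c}\|_F^2-\|Y^\circ_{A,c}\|_F^2\big|&\le\alpha^2y^2,
\label{ea1}\\
\|q^{-1}U_S^TY^\circ_{S,c}-U_A^TY^\circ_{A,c}\|_F&\le\alpha^2y,\label{ea2}\\
q^{-1}\|U_S\|^2&\le1+\alpha^2.\label{ea3}
\end{align}
At most $N/w_2$ block rows are retired or heavy. So (\ref{erows}) gives
\begin{equation}\label{ea4}
(1-\alpha^2)y^2\le\|Y^\circ_{A,c}\|_F^2\le y^2,\qquad
\|U_A^TY^\circ_{A,c}-U^TY_c\|_F\le\alpha y .
\end{equation}

(i) Take $A$ at the start of the test. The total payment is $qh_t$, and a block
row $i$ pays at most $\|R_{i,c}\|_F^2$. By the triangle inequality and the bound
on the noise,
$$\sqrt{qh_t}\le\|Y^\circ_{S,c}\|_F+\alpha\sqrt q
\le\sqrt q\,\big(\sqrt{1+\alpha^2}\,y+\alpha\big).$$
Hence $y^2\ge(1-3\alpha)h_t\ge h_t-\epsilon$.

(ii) Take $A$ at the end of the test, so that $S$ is the set used at Stage 2 of
Algorithm \ref{atest}. Write $R_{S,c}=Y^\circ_{S,c}+V$. A block of $V$ equals
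$E_{i,c}$ if $i$ is not heavy. It equals $R_{i,c}$ if $i$ is heavy, and then $i$
has paid its squared norm in full. So $\|V\|_F\le\alpha\sqrt q$.

Let $a=q^{-1/2}\|R_{S,c}\|_F$. By (\ref{enotlarge}), $a^2<h_t\le2h$. By
(\ref{ea1}) and (\ref{ea4}), $|a-y|\le2\alpha^2y+\alpha$. Since $\alpha<0.01$ and
$h\ge1$, we obtain successively
$$y\le1.45\sqrt h,\qquad |a-y|\le2\alpha\sqrt h,\qquad |a^2-y^2|\le6\alpha h .$$
By (\ref{ea2})--(\ref{ea4}),
$$\|z-U^TY_c\|_F\le\alpha^2y+\alpha y+\alpha\sqrt{1+\alpha^2}\le3\alpha\sqrt h .$$
Thus $\|z\|_F\le2\sqrt h$, and $\|z\|_F^2$ differs from $\|U^TY_c\|_F^2$ by at
most $9\alpha h$. It remains to recall that $d=a^2-\|z\|_F^2$,
$e=y^2-\|U^TY_c\|_F^2$, and $15\alpha h=\epsilon$.
\end{proof}

\begin{corollary}\label{cchain}
If a block column receives the output NEW at level $t$, then it is absorbed, or
one of its tests at the levels $t,\dots,L$ is unreliable, or Stage 1 outputs
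FAILURE while this block column is processed.
\end{corollary}

\begin{proof}
The numbers $y$ and $e$ are the same in all tests of a block column. Suppose that
the tests at levels $t$ and $t+1$ are reliable and that the first outputs NEW.
Then $y^2\le h_t+\epsilon<h_{t+1}-\epsilon$, so the second does not output LARGE.
Its value $d$ is at least $e-\epsilon>\theta_t-2\epsilon>\theta_{t+1}$, so it
outputs NEW. Continue up to level $L$.
\end{proof}

\subsection{Theorem \ref{tsweep}: completion of the proof}\label{sdone}

{\bf No failure.} In view of Lemma \ref{lpool}, it remains to exclude FAILURE at
Stage 1. It cannot occur at level 0, where there are at most $N$ tests. If it
occurs at a level $t\ge1$, then $2N/2^t$ earlier block columns have received the
output NEW at level $t-1$. By Corollary \ref{cchain} and Lemmas \ref{lpool} and
\ref{lcount}, their number is at most
$$\frac NK+\sum_{t'\ge t-1}\frac{2\zeta N}{2^{t'}}
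\le(1+8\zeta)\frac N{2^t}<\frac{2N}{2^t},$$
a contradiction.

\medskip
{\bf The error.} Call a block column {\em regular} if its test at level 0 is
reliable and outputs FIT. For such $c$, Lemma \ref{lacc}(ii) shows that
$\widehat Y_c=Uz$ and
$$\|Y_c-\widehat Y_c\|_F^2=e+\|U^TY_c-z\|_F^2
\le2\theta+\epsilon+\epsilon^2\le3\theta .$$
By Corollary \ref{cchain}, every other block column is of one of three kinds.
\begin{itemize}
\item It has an unreliable test. There are at most $4\zeta N\le N/h$ of these.
\item It is absorbed. There are at most $N/K\le N/h$ of these.
\item Its test at level 0 is reliable and outputs LARGE. Then
$\|Y_c\|_F^2\ge h/2$, so there are at most $2N/h$ of these.
\end{itemize}
Altogether these are at most $4N/h=N/w_1$ block columns. By (\ref{ecols}), the
part of $Y$ in them has squared norm at most $\theta N$. Among them,
$\widehat Y_c\ne0$ only if the test at level 0 is unreliable. So the part of
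$\widehat Y$ in them has squared norm at most $2\zeta N\cdot4h=\theta N$.
Consequently
$$\|Y-\widehat Y\|_F^2\le3\theta N+4\theta N<N/16 .$$
This proves Theorem \ref{tsweep}. \qed

\subsection{Main theorem: the error bound}

Call an index $j<J$ {\em early} if $2^{-j}\ge\Delta\sqrt{K/\nu}$. Let $j_*$ be
the first index that is not early, or $J$ if all are early. We show by induction
that
\begin{equation}\label{eind}
\|M_r-X_j\|_F\le2^{-j}\qquad\text{for }0\le j\le j_* .
\end{equation}
This holds for $j=0$. Let it hold for some $j<j_*$. The input of the sweep is
$R=Y+E$, where
$$Y=2^j\sqrt N\,F(M_r-X_j)B,\qquad E=2^j\sqrt N\,F(M-M_r)B .$$
Since $F^TF=I$ and $BB^T=I$, the assumptions of Theorem \ref{tsweep} hold. Hence
the matrix $X''=X_j+2^{-j}N^{-1/2}F^T\widehat YB^T$ lies within $2^{-j-2}$ of
$M_r$. Its truncation $X'$ is at least as close to $X''$ as $M_r$ is, and so
$\|M_r-X'\|_F\le2^{-j-1}$. Then $\|X'-X_j\|_F\le2^{1-j}$, the update is accepted,
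and (\ref{eind}) follows.

If $j_*=J$, then $\|M_r-X_J\|_F\le\tau/2$. Otherwise the remaining updates move
$X_{j_*}$ by at most $\sum_{j\ge j_*}2^{1-j}=4\cdot2^{-j_*}$, and so
$\|M_r-X_J\|_F\le5\Delta\sqrt{K/\nu}$. In both cases
$$\|M-X_J\|_F^2\le2\Delta^2+2\|M_r-X_J\|_F^2
\le\frac{52K}{\nu}\,\Delta^2+\tau^2\le f\Delta^2+\tau^2 .$$

\subsection{Main theorem: the cost and the easy case}\label{scost}

By Theorem \ref{tmult}, $m'\le\psi m$ and $n'\le\psi n$, and we compute $FMB$ in
at most $\psi mn$ flops. This is within the claimed bound because $r/f\ge1/2$.

The next estimates hold for every sweep, early or not, because Algorithm
\ref{asweep} itself limits the numbers of tests and batches. A test at level $t$
reads at most $q_tm'n'/N$ entries. So a sweep reads at most
$$\sum_{t=0}^L\frac{2N}{2^t}\cdot\frac{q_tm'n'}N\le\frac{2\Lambda m'n'}K$$
entries. For each of them we spend $O(r)$ flops on the entry of $FX_jB$, $O(k)$
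flops on $z$ and $Z_c$, and at most $\psi$ flops on indices.

There are at most $k$ batches, with at most $n'/K$ scalar columns in all. By
Lemma \ref{lfd}(i), Stage 4 uses $O(m'n'k/K+m'k^3)$ flops overall. Applying the
multipliers to the factors of $X_j$ and $\widehat Y$, truncating, and checking
the update take at most $\psi(m+n)r^2$ flops. Finally, $J=O(\log(1/\tau))$ and
$$\frac1K\le\frac2{K_0}\le\psi\Big(\frac1f+\frac{r^2}{\min\{m,n\}}\Big).$$
Parts (i) and (ii) of Theorem \ref{tmain} follow.

In the easy case, Lemma \ref{lfd}(ii) gives (\ref{emain}) because $f\ge2$. It
reads $mn$ entries and uses $O(mnr)$ flops. If $K_0<h$, then $f\le\psi$ or
$\min\{m,n\}\le\psi r^2$. If $kg>(r+1)^3$, then $r$, and hence $f$, is bounded by
an absolute constant, because $kg\le\psi r^2$. In each case both costs are within
the claimed bounds. This completes the proof of Theorem \ref{tmain}. \qed

\subsection{Proof of Theorem \ref{tlow}}

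Run the algorithm on the zero matrix. Identify the functionals that it uses with
$m\times n$ matrices, and let $\Pi$ be the orthogonal projector onto their span.
Its trace is at most $d$. So some matrix $X$ with a single nonzero entry, equal
to 1, satisfies $x:=\|\Pi X\|_F^2\le d/(mn)$.

Let $M=X-\Pi X$. Then $\|M\|_F^2=1-x$, and $\|M-M_r\|_F^2\le x$ because $X$ has
rank 1. On the inputs $M$ and $-M$ the algorithm receives only zero answers, and
so it outputs the same matrix. For one of these two inputs the squared error is
at least $\|M\|_F^2$. Thus $1-x\le fx+\tau^2$, and the theorem follows. \qed

%==============================================================================
\section{Conclusions: An Extension and Open Problems}\label{sconc}

\subsection{Generators for the Fast Multipole Method}

In \cite{PZS15}, the compression of the off-diagonal blocks of an $n\times n$
matrix, at a cost of order $n^2r$, is identified as a bottleneck of the Fast
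Multipole Method, and an acceleration is proposed for the average input.
Theorem \ref{tmain} gives a deterministic bound for every input.

Halve the index range recursively until every interval has at most $2r$ indices.
Call an off-diagonal block a {\em sibling block} if its row and column sets are
the two halves of one interval. Let $\mathcal H_r$ be the set of matrices whose
sibling blocks have rank at most $r$. It contains all hierarchically
semiseparable matrices of rank $r$ for this partition.

\begin{corollary}
For every $n\times n$ matrix $M$, $1\le r\le n/2$, and $0<\tau\le1/2$, one can
compute deterministically a matrix $\tilde M\in\mathcal H_r$, with all sibling
blocks in factored form, such that
$$\|M-\tilde M\|_F^2\le(r+1)\min_{H\in\mathcal H_r}\|M-H\|_F^2+\tau^2\|M\|_F^2 .$$
This takes at most $\psi\cdot(n^2+nr^3\log n)\log(1/\tau)$ flops. One can then
multiply $\tilde M$ by a vector in $O(nr\log n)$ flops.
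\end{corollary}

\begin{proof}
Keep the diagonal blocks of the finest partition. Scale each nonzero sibling
block to unit Frobenius norm, apply Theorem \ref{tmain} with $f=r+1$, and scale
back. The blocks are disjoint, so their squared errors add up. Their areas sum to
at most $n^2$, and their side lengths sum to $O(n\log n)$.
\end{proof}

\subsection{Open problems}

\begin{enumerate}
\item Can the term $(m+n)r^3$ in Theorem \ref{tmain} be decreased to $(m+n)r^2$?
The main obstacle in our proof is Lemma \ref{lsample}, which needs about $r^2$
block rows per sample.
\item Can the factor $\psi$ be made small enough for practical use with the same
error bound?
\end{enumerate}

%==============================================================================
\bigskip
\noindent{\bf\Large Appendix: Auxiliary Results}
\appendix

\section{Frequent Directions}

\begin{lemma}\label{lfd} {\rm (See \cite{L13}, \cite{GLPW16}.)}

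(i) Given an $a\times b$ matrix $A$ and an integer $k\ge1$, one can compute
deterministically, in $O(a(b+k)k)$ flops, a matrix $C$ with at most $k$ columns
such that
$$0\preceq AA^T-CC^T\preceq k^{-1}\trace(AA^T-CC^T)\,I .$$

(ii) Given an $m\times n$ matrix $M$ and $r\le\min\{m,n\}$, one can compute
deterministically, in $O(mnr)$ flops, the factors of a matrix $\tilde M$ of rank
at most $r$ such that $\|M-\tilde M\|_F^2\le2\|M-M_r\|_F^2$.
\end{lemma}

For part (i), append $k$ columns of $A$ at a time to $C$, compute the SVD, and
replace every $\sigma_j^2$ by $\max\{\sigma_j^2-\sigma_k^2,0\}$. A step discards
a positive semidefinite matrix of norm at most $\sigma_k^2$ and trace at least
$k\sigma_k^2$. Part (ii) is the projection bound of \cite{GLPW16} for a sketch of
size $2r$.

\section{Character Sums and Extractors}

\begin{lemma}\label{lweil} {\rm (Weil's bound; see \cite[Theorem 5.38]{LN97}.)}
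Let $\mathbb F$ be a field with $a=2^j$ elements and let
$\Tr:\mathbb F\to\mathbb F_2$ be its trace. For $e,v\in\mathbb F$ with $e\ne0$,
$$\Big|\sum_{u\in\mathbb F}(-1)^{\Tr(eu^3+vu)}\Big|\le2\sqrt a .$$
\end{lemma}

\begin{lemma}\label{lext} {\rm (A weakened form of the main results of
\cite{RRV02}.)}
For integers $b\ge2$ and $0\le j\le b$ and for $0<\eta\le1/2$, there is a function
$$\Ext:\{0,1\}^b\times\{0,1\}^d\to\{0,1\}^j,\qquad d=O(\log^4(b/\eta)),$$
computable deterministically in time polynomial in $b+d$, with the following
property. Let $i$ be a random string that takes each value with probability at
most $2^{-j}$, and let $\sigma$ be uniform and independent of $i$. Then the
distribution of $\Ext(i,\sigma)$ is within $\eta$ of the uniform distribution in
total variation.
\end{lemma}

Our construction enumerates all seeds $\sigma$, and so it uses no random bits.

\end{document}
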